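\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\hs}{h_{\mathrm{inv}}^{*}}
\newcommand{\ho}{h_{\mathrm{inv}}}
\newcommand{\rs}{r_{\mathrm{inv}}^{*}}
\newcommand{\ro}{r_{\mathrm{inv}}}
\DeclareMathOperator{\inter}{int}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\spn}{span}

\title{Clearing the Dust:\\ Strict Invariance Entropy of Pairwise Accessible Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Yao recently showed that strict invariance entropy can be finite and positive for a control system without expansion. We study this phenomenon when every state of a compact target $Q\subset\R^d$ has to be kept in $Q$. Suppose that, near $\partial Q$, any two distinct constant controls of a smooth system satisfy the Lie algebra rank condition. We prove that the strict entropy of $Q$ is then either infinite or at most the maximal rate of volume expansion along trajectories in $Q$. If $Q$ has empty interior, it is infinite or zero. The set $Q$ needs no regularity, and controls are only measurable. For controllable single-input linear systems, finite strict entropy of $Q$ equals ordinary entropy, which answers Kawan's question for these systems when the initial set is the target. A generic control-affine system with $m$ inputs satisfies our hypothesis everywhere if $d\ge 2m-1$. This threshold is sharp for $d\ge2$: if $d\le 2m-2$ and the control range is a cube, there is an open set of systems having a target with no expansion and with finite positive strict entropy.
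\end{abstract}

\section{Introduction}

\emph{When does exact invariance cost more information than expansion can explain?} Topological feedback entropy \cite{NEMM} and invariance entropy \cite{CK} measure the data rate needed to confine a control system to a compact set $Q$. Invariance entropy is the exponential growth rate of the number of open-loop controls that confine all states of an initial set $K\subseteq Q$. Its \emph{ordinary} version allows an arbitrarily small tolerance. Its \emph{strict} version allows none, and for $K=Q$ it is the least data rate at which a coder and a controller can render $Q$ invariant \cite[Ch.~2]{KawanBook}.

The ordinary entropy is bounded by the expansion of the system for every weakly invariant target \cite{CK,KawanBook}. For the strict entropy, the known bounds of this kind use room to manoeuvre. In \cite{KawanControlSets,DaSilvaKawan}, for instance, the initial set lies in a control set and is steered to an interior trajectory with controllable linearization. A general target offers no such room, and its strict entropy is often infinite. Kawan asked whether the two entropies agree as soon as the strict one is finite \cite[Open Question~2.1.15]{KawanThesis}.

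Yao \cite{Yao} showed that they need not. His target is a thin graph over a Cantor set. His system has no positive Lyapunov exponent, and yet the strict entropy is $\log 2$. He concluded that the geometry of the target is a source of information in its own right, and asked for sharp hypotheses that restore equality. Two features of the example suggest where to look. The system has a frozen coordinate, so it is very degenerate. Also, the initial set is a small part of the target: other points of the graph prescribe other switching times, so the whole target has infinite strict entropy. This raises two questions for the case $K=Q$.
\begin{itemize}
\item Is there a condition on the system alone that excludes information without expansion for \emph{all} compact targets, however irregular?
\item Is such information exceptional among control systems, or can it survive perturbation?
\end{itemize}

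\emph{If any two distinct constant controls satisfy the Lie algebra rank condition, then the strict entropy of a compact target is either infinite or bounded by expansion.} This is Theorem~\ref{thm:expansion}. It follows from Theorem~\ref{thm:local}, which says that, under the same condition and when the strict entropy is finite, a sufficiently small set of states can be kept exactly in the target up to time $T$ by $O(T^d)$ controls. Theorem~\ref{thm:linear} answers Kawan's question with $K=Q$ positively for controllable single-input linear systems, and shows that the condition is necessary for stable linear systems with convex control range.

\emph{Whether the phenomenon is exceptional depends on the number of inputs.} For generic control-affine systems with $d\ge2$ states and $m$ inputs ranging over a cube, it is absent when $d\ge 2m-1$. When $d\le 2m-2$, it occurs on an open set of systems. This is Theorem~\ref{thm:generic}.

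The closest results in dynamics concern piecewise affine maps. Buzzi \cite{Buzzi} bounded their entropy by expansion plus the growth rate of the number of pieces that meet at one point. Kruglikov and Rypdal \cite{KR} traced the second term to the expansion of angles. We use Buzzi's counting scheme, and our main task is to show that the control analogue of his second term vanishes. The tool is a version of Krener's accessibility argument \cite{Krener} in which compact sets and topological dimension take the place of submanifolds and rank.

\section{Kawan's question for the whole target}

We consider systems
\begin{equation}\label{eq:system}
\dot x=f(x,u),\qquad x\in\R^d,\quad u\in U,
\end{equation}
where $U\subset\R^m$ is nonempty and compact and $f:\R^d\times\R^m\to\R^d$ is $C^\infty$. Write $f_u=f(\cdot,u)$. Controls are measurable $U$-valued functions, identified when they agree almost everywhere. A control given on a bounded interval is extended arbitrarily when necessary. Solutions are denoted by $\varphi(t,x,u)$. Throughout, $K\subseteq Q\subset\R^d$ are nonempty compact sets. The entropies below depend only on $f$ near $Q$. After a cutoff, if needed, we may therefore assume that each $\varphi(t,\cdot,u)$ is a diffeomorphism of $\R^d$.

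A control $u$ \emph{serves} $x$ up to time $T$ if $\varphi(t,x,u)\in Q$ for all $t\in[0,T]$. For $E\subseteq Q$, a family of controls is \emph{$(T,E,Q)$-spanning} if each point of $E$ is served up to time $T$ by one of its members. Let $\rs(T,E,Q)$ be the least size of such a family, or $\infty$ if no finite one exists. Replacing the constraint $Q$ by its open $\varepsilon$-neighborhood $N_\varepsilon(Q)$ defines $\ro(T,\varepsilon,E,Q)$. The strict and ordinary invariance entropies are
\begin{align*}
\hs(K,Q)&=\limsup_{T\to\infty}\frac1T\log \rs(T,K,Q),\\
\ho(K,Q)&=\sup_{\varepsilon>0}\ \limsup_{T\to\infty}\frac1T\log \ro(T,\varepsilon,K,Q).
\end{align*}
Clearly $\ho\le\hs$. Kawan's question for the whole target is whether
\begin{equation}\label{eq:kawan}
\hs(Q,Q)<\infty\quad\Longrightarrow\quad \hs(Q,Q)=\ho(Q,Q).
\end{equation}
By restriction and concatenation of controls, $\hs(Q,Q)<\infty$ holds exactly when $\rs(\tau,Q,Q)<\infty$ for one, and then for every, $\tau>0$. In that case $Q$ is \emph{weakly invariant}: each of its points is served for all time by some control.

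We measure expansion as follows. For a matrix $M$ with singular values $s_1,\dots,s_d$, let $\|M^\wedge\|=\prod_i\max(1,s_i)$. This is the norm of $M$ on the full exterior algebra, that is, the largest factor by which $M$ expands volumes of any dimension. For weakly invariant $Q$ put
\begin{align*}
\omega(T)&=\sup\bigl\{\|D_x\varphi(T,x,u)^\wedge\|:\ u\text{ serves }x\text{ up to time }T\bigr\},\\
\Lambda(Q)&=\lim_{T\to\infty}\frac1T\log\omega(T).
\end{align*}
The limit exists and is finite because $\omega$ is submultiplicative and locally bounded. The number $\Lambda(Q)\ge0$ is a uniform version of the sum of the positive Lyapunov exponents along trajectories in $Q$.

\section{Main Results and Mechanism}

This section explains the argument and states the theorems. All proofs are in Section~\ref{sec:verification}. The symbol $\dim$ denotes topological dimension, with $\dim\emptyset=-1$.

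\subsection{Pairwise Accessibility}

A finite spanning family may use as few as two control values. Accessibility of the full system says nothing about what these two values can do, so we require accessibility of every pair.

\begin{definition}
System \eqref{eq:system} is \emph{pairwise accessible} at $x$ if, for all $u\ne u'$ in $U$, the fields $f_u,f_{u'}$ and their iterated Lie brackets span $\R^d$ at $x$.
\end{definition}

\subsection{Sweeping}

Move a nowhere dense compact set by a control that is not constant. Under pairwise accessibility, the set swept out has strictly larger dimension. If it did not, a piece of the original set would slide along itself. That piece would be invariant under two different fields $f_u$, and so it would have interior.

Now fix a finite spanning family for time $T$. Outside a nowhere dense compact set $Z_0\subseteq Q$, every state has a whole neighborhood served by one control. Let $Z_1$ consist of the states from which some nonconstant control in a suitable finite list stays inside $Z_0$. Define $Z_2$ from $Z_1$ in the same way, and so on. The dimension drops at each step, so $Z_d$ is empty. A controller that interrupts each nonconstant control at the right moment therefore escapes from $Z_0$ after at most $d$ of them. Long stretches of constant control may occur in between, but such a stretch is described by its length, for which there are only $O(T)$ choices. This gives the central estimate.

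\begin{theorem}[Polynomial cost of exactness]\label{thm:local}
Let $\hs(Q,Q)<\infty$, and let \eqref{eq:system} be pairwise accessible on a neighborhood of $\partial Q$. There is a constant $C$ such that the following hold for every $T\ge1$.
\begin{enumerate}
\item[\rm(a)] There is $\rho=\rho(T)>0$ such that $\rs(T,E,Q)\le CT^d$ for every $E\subseteq Q$ with $\diam E\le\rho$.
\item[\rm(b)] If $Q$ has empty interior, then $\rs(T,Q,Q)\le CT^{\dim Q}$.
\end{enumerate}
\end{theorem}

\subsection{Expansion}

By part (a), it is essentially enough to know the state with a fixed positive precision. Maintaining that precision costs at most $\Lambda(Q)$ per unit time.

\begin{theorem}[Finite strict entropy is bounded by expansion]\label{thm:expansion}
Under the hypotheses of Theorem~\ref{thm:local}, every compact $K\subseteq Q$ satisfies
\[
\ho(K,Q)\le\hs(K,Q)\le\Lambda(Q).
\]
Both entropies vanish if $\Lambda(Q)=0$, and also if $Q$ has empty interior. Both equal $c$ if $K$ has positive Lebesgue measure and, for $x$ near $Q$ and $u\in U$, the matrices $D_xf(x,u)$ have constant trace $c$ and positive semidefinite symmetric part.
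\end{theorem}

\subsection{Linear Systems}

For a linear system, the difference of two trajectories does not depend on their common control. Approximate invariance then already supplies the precision required in Theorem~\ref{thm:local}, and the entropies coincide.

For a stable linear system, a failure of pairwise accessibility leaves a decaying coordinate that a segment of controls does not influence. As in \cite{Yao}, this coordinate can act as a clock that reads out a symbolic instruction. We write the instruction into a thick tube, so that finitely many controls serve the entire target.

\begin{theorem}[Kawan's question for linear systems]\label{thm:linear}
Consider $\dot x=Ax+Bu$ with $B$ injective, and the condition
\begin{equation}\label{eq:cyclic}
(A,\,B(u-u'))\ \text{ is a controllable pair for all }u\ne u'\text{ in }U.
\end{equation}
It holds for every controllable single-input system.
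\begin{enumerate}
\item[\rm(a)] If \eqref{eq:cyclic} holds and $\hs(Q,Q)<\infty$, then $\hs(K,Q)=\ho(K,Q)$ for every compact $K\subseteq Q$. For $K=Q$ the common value is $0$ if $Q$ has empty interior. Otherwise it is $\sum\max(0,\operatorname{Re}\lambda)$, summed over the eigenvalues of $A$ with multiplicity.
\item[\rm(b)] If $A$ is Hurwitz, $U$ is convex and \eqref{eq:cyclic} fails, then some compact $Q$ satisfies $0=\ho(Q,Q)<\hs(Q,Q)<\infty$.
\end{enumerate}
Thus, for Hurwitz $A$ and convex $U$, implication \eqref{eq:kawan} holds for all compact $Q$ if and only if \eqref{eq:cyclic} holds.
\end{theorem}

Part (b) applies to $\dot x=-x+u$ in the plane with $U=[-1,1]^2$. So controllability alone does not suffice when there are two inputs.

\subsection{Generic Systems}

We identify a control-affine system
\begin{equation}\label{eq:affine}
f(x,u)=g_0(x)+\sum_{i=1}^m u_ig_i(x)
\end{equation}
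with the tuple $(g_0,\dots,g_m)$, and use the Whitney $C^\infty$ topology. Call $x$ a \emph{double equilibrium} if $f_u(x)=f_{u'}(x)=0$ for some $u\ne u'$ in $U$. Generically, these are the only points where pairwise accessibility fails. At such a point the vectors $g_0(x),\dots,g_m(x)$ have rank at most $m-1$, and a generic system avoids this when $d\ge2m-1$. For smaller $d\ge2$, a double equilibrium can persist under perturbation. If it is the vertex of a pyramid, angles at the vertex may expand while all distances contract.

\begin{theorem}[The generic threshold]\label{thm:generic}
\leavevmode
\begin{enumerate}
\item[\rm(a)] For all $d,m\ge1$ there is an open dense set of systems \eqref{eq:affine} which, for every $U$, are pairwise accessible at each point that is not a double equilibrium. If $d\ge 2m-1$, this set can be chosen so that there are no double equilibria. Each system in it then satisfies, for every $U$ and every compact $Q$,
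\[
\hs(Q,Q)=\infty\qquad\text{or}\qquad \hs(Q,Q)\le\Lambda(Q).
\]
\item[\rm(b)] If $2\le d\le 2m-2$ and $U=[-1,1]^m$, there is a nonempty open set of systems \eqref{eq:affine}, each of which has a convex polytope $Q$ with
\[
\Lambda(Q)=\ho(Q,Q)=0,\qquad 1\le\hs(Q,Q)\le7\log2 .
\]
\end{enumerate}
\end{theorem}

\section{Verification of the Results}\label{sec:verification}

\subsection{Classical Tools}

We write $H^k$ for \v Cech cohomology with integer coefficients. On compact pairs it is exact, homotopy invariant, continuous under decreasing intersections, and invariant under relative homeomorphisms \cite[Chs.~IX and X]{ES}. We also use the following results.

\begin{enumerate}
\item[(F1)] Dimension is monotone under inclusion. A countable union of compact subsets of $\R^d$ of dimension at most $k$ has dimension at most $k$. A subset of $\R^d$ has dimension $d$ if and only if it has nonempty interior \cite[Chs.~III and IV]{HW}.
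\item[(F2)] For nonempty compact $X\subset\R^d$, the number $\dim X$ is the largest $k$ such that $H^k(X,D)\neq0$ for some closed $D\subseteq X$. This is Alexandroff's theorem; see \cite[Ch.~VIII]{HW} and \cite[Sec.~1]{Dranishnikov}.
\item[(F3)] Let $S$ be closed and $V$ open. Suppose that a smooth vector field belongs to the Bouligand tangent cone of $S$ at each point of $S\cap V$. Then its forward trajectories from $S\cap V$ stay in $S$ as long as they stay in $V$ \cite{Nagumo}.
\item[(F4)] Suppose that two smooth vector fields and their brackets span $\R^d$ at $y$, and let $V$ be a neighborhood of $y$. Then the set reached from $y$ by finite concatenations of their forward trajectories inside $V$ has nonempty interior \cite{Krener}.
\end{enumerate}

\subsection{Invariant Piece}

The first lemma is purely topological. It uses a minimal carrier of a cohomology class, a classical device from the theory of Cantor manifolds.

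\begin{lemma}[Invariant piece]\label{lem:piece}
Let $Y\subseteq X\subset\R^d$ be nonempty compact sets with $\dim Y=\dim X$. For $t$ near $t_0$, let $\psi_t$ be homeomorphisms of $\R^d$ such that $\psi_t^{\pm1}(x)$ is continuous in $(t,x)$, $\psi_{t_0}=\mathrm{id}$, and $\psi_t(Y)\subseteq X$. Then there are a compact set $S\subseteq Y$, an open set $V$ meeting $S$, and an open interval $J\ni t_0$ such that
\[
\psi_t\psi_s^{-1}(S\cap V)\subseteq S\qquad\text{for all }s,t\in J.
\]
\end{lemma}

\begin{proof}
Let $k=\dim Y$. By (F2) there are a closed $D_0\subseteq Y$ and a nonzero class in $H^k(Y,D_0)$. Consider the closed sets $S\subseteq Y$ for which this class restricts nontrivially to $(S,S\cap D_0)$. By continuity of cohomology, the intersection of a chain of such sets is again such a set. Zorn's lemma gives a minimal one. Call it $S$, put $D=S\cap D_0$, and let $\alpha\in H^k(S,D)$ be the restricted class.

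Since $\alpha\neq0$, there is a point $y_0\in S\setminus D$. Choose an open set $V_0\ni y_0$ and an open interval $J\ni t_0$ such that
\begin{equation}\label{eq:apart}
\psi_s(V_0)\cap\psi_r(D)=\emptyset\qquad\text{for all }r,s\in J.
\end{equation}
We claim that
\begin{equation}\label{eq:slide}
\psi_s(S\cap V_0)\subseteq\psi_t(S)\qquad\text{for all }s,t\in J.
\end{equation}
Suppose that this fails for some $s,t$. Then the open set $O=\psi_s(V_0)\setminus\psi_t(S)$ meets $\psi_s(S)$. Put
\[
X'=X\setminus O,\qquad S'=S\setminus\psi_s^{-1}(O).
\]
The set $S'$ is a proper closed subset of $S$, and it contains $D$ by \eqref{eq:apart}. By minimality, $\alpha$ restricts to zero in $H^k(S',D)$. The exact sequence of the triple $(S,S',D)$ shows that $\alpha$ comes from $H^k(S,S')$. Now consider
\[
H^k(X,X')\longrightarrow H^k\bigl(\psi_s(S)\cup X',X'\bigr)\xrightarrow{\ \psi_s^*\ }H^k(S,S').
\]
The first map is onto, because $H^{k+1}(X,\psi_s(S)\cup X')=0$ by (F2). The second is induced by a relative homeomorphism, so it is an isomorphism. Hence $\alpha=\psi_s^*\beta$ for some $\beta\in H^k(X,X')$, where $\psi_s$ is now viewed as a map $(S,D)\to(X,X')$.

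By \eqref{eq:apart}, the maps $\psi_r$, $r\in J$, form a homotopy of maps $(S,D)\to(X,X')$. So $\alpha=\psi_t^*\beta$. But $\psi_t(S)\subseteq X'$, and therefore $\psi_t^*\beta=0$. This contradiction proves \eqref{eq:slide}.

Shrink $J$ and choose an open $V\ni y_0$ with $\psi_s^{-1}(V)\subseteq V_0$ for all $s\in J$. In particular $V\subseteq V_0$. Let $y\in S\cap V$ and $s,t\in J$. Applying \eqref{eq:slide} to the times $(t_0,s)$ gives $\psi_s^{-1}(y)\in S\cap V_0$. Applying it to the times $(t,t_0)$ then gives $\psi_t\psi_s^{-1}(y)\in S$.
\end{proof}

\subsection{Sweeping Estimate}

Call $t_0>0$ a \emph{switching time} of a control $v$ if $v$ is not almost everywhere constant on any neighborhood of $t_0$. By connectedness, a control that is not constant on an open interval has a switching time in that interval.

\begin{proposition}[Switching raises dimension]\label{prop:sweep}
Let $t_0$ be a switching time of $v$. Let $E$ and $X$ be nonempty compact sets such that $X$ has empty interior and $\varphi(t,E,v)\subseteq X$ for all $t$ near $t_0$. If the system is pairwise accessible on $\varphi(t_0,E,v)$, then $\dim E<\dim X$.
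\end{proposition}

\begin{proof}
The set $Y=\varphi(t_0,E,v)\subseteq X$ is homeomorphic to $E$. Suppose that $\dim Y=\dim X$. Apply Lemma~\ref{lem:piece} to $\psi_t=\varphi(t,\cdot,v)\circ\varphi(t_0,\cdot,v)^{-1}$, and let $S,V,J$ be as given there.

Let $s\in J$ be a Lebesgue point of $v$, and let $y\in S\cap V$. The curve $t\mapsto\psi_t\psi_s^{-1}(y)$ is the trajectory of $v$ that passes through $y$ at time $s$. It stays in $S$ for $t\in J$, and its derivative at $t=s$ is $f(y,v(s))$. So $f_{v(s)}$ belongs to the tangent cone of $S$ at every point of $S\cap V$.

Since $t_0$ is a switching time, $v$ takes different values $u,u'\in U$ at two Lebesgue points in $J$. By (F3), concatenations of forward trajectories of $f_u$ and $f_{u'}$ that start in $S\cap V$ and remain in $V$ also remain in $S$. By (F4), $S$ has nonempty interior. This contradicts $S\subseteq X$.
\end{proof}

\subsection{Runs and Moves}\label{sec:moves}

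In this subsection we assume the hypotheses of Theorem~\ref{thm:local}. Let $\mu=\max_{Q\times U}|f|$. Choose $\tau\in(0,1]$ so small that the system is pairwise accessible on
\[
N=\{x:\dist(x,\partial Q)\le2\mu\tau\}.
\]
Fix a $(\tau,Q,Q)$-spanning family $u_1,\dots,u_n$ of distinct controls on $[0,\tau]$. After adding a member, we may assume that at least one of them is constant. These choices do not depend on $T$.

Now let $T\ge1$ and $L=\lceil T/\tau\rceil$. A \emph{run} is a constant $u_i$ continued for all time. Let $R$ be the compact set of points served by some run up to time $T$.

A \emph{move} is a nonconstant control of the form $v=u_i^\ell u_j$, where $u_i$ is constant and $0\le\ell<L$. Here $u_i^\ell u_j$ means $\ell$ copies of $u_i$ followed by $u_j$. Its domain is $[0,\tau_v]$ with $\tau_v=(\ell+1)\tau$. The number $M$ of moves satisfies
\begin{equation}\label{eq:moves}
M\le n^2L\le 2n^2T/\tau .
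\end{equation}
For each move we fix a switching time $t_v\in(0,\tau_v)$ with $t_v\ge\ell\tau$. If $u_j$ is nonconstant, there is one in $(\ell\tau,\tau_v)$. Otherwise $\ell\ge1$ and $j\neq i$, and we take $t_v=\ell\tau$. Define the compact sets
\[
Q_v=\{x\in Q:\ v\text{ serves }x\text{ up to time }\tau_v\text{ and }\varphi(t_v,x,v)\in N\}.
\]

\begin{lemma}[Runs and moves cover the target]\label{lem:cover}
We have $Q=R\cup\bigcup_vQ_v$.
\end{lemma}

\begin{proof}
Let $x\in Q\setminus R$. If some constant $u_i$ serves $x$ up to time $\tau$, let $\ell\ge1$ be maximal such that its run serves $x$ up to time $\ell\tau$. Then $\ell<L$, since $x\notin R$. If there is no such $u_i$, take any constant $u_i$ and put $\ell=0$.

In both cases the trajectory of $u_i$ from $x'=\varphi(\ell\tau,x,u_i^\ell)$ leaves $Q$ within time $\tau$. Hence $\dist(x',\partial Q)\le\mu\tau$. Choose $u_j$ serving $x'$ up to time $\tau$. Then $j\ne i$, and $u_j$ is nonconstant if $\ell=0$. So $v=u_i^\ell u_j$ is a move, and it serves $x$ up to time $\tau_v$. Finally $|\varphi(t_v,x,v)-x'|\le\mu\tau$, so $x\in Q_v$.
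\end{proof}

\begin{proposition}[Local count]\label{prop:local}
Every $y\in Q$ has a neighborhood $V$ such that $\rs(T,Q\cap V,Q)\le(n+M)^d$.
\end{proposition}

\begin{proof}
Take any finite $(T,Q,Q)$-spanning family. Let $F_1,\dots,F_q$ be the compact sets served by its members up to time $T$, and put
\[
Z_0=Q\setminus\bigcup_i\inter F_i ,
\]
with interiors taken in $\R^d$. The set $Z_0$ is compact and lies in $\bigcup_i\partial F_i$. So it has empty interior, and $\dim Z_0\le d-1$. Define recursively
\[
E_{j,v}=\{x\in Q_v:\varphi(t,x,v)\in Z_j\text{ for all }t\in[0,\tau_v]\},
\qquad Z_{j+1}=\bigcup_vE_{j,v}.
\]
These sets are compact, and $Z_{j+1}\subseteq Z_j$. If $E_{j,v}$ is nonempty, Proposition~\ref{prop:sweep} at the time $t_v$ gives $\dim E_{j,v}<\dim Z_j$. By (F1), $\dim Z_j\le d-1-j$ for $j\le d$. In particular $Z_d=\emptyset$.

It now suffices to show that every $y\in Q\setminus Z_j$ has a neighborhood $V$ with
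\[
\rs(T,Q\cap V,Q)\le(n+M)^j.
\]
For $j=0$, take $V=\inter F_i$ for a suitable $i$. Assume the statement for $j$, and let $y\in Q\setminus Z_{j+1}$. For each move $v$ we find a neighborhood $V_v$ of $y$ with $\rs(T,Q_v\cap V_v,Q)\le(n+M)^j$.

If $y\notin Q_v$, take $V_v$ disjoint from $Q_v$. If $y\in Q_v$, then, since $y\notin E_{j,v}$, there is $t\in[0,\tau_v]$ with $\varphi(t,y,v)\in Q\setminus Z_j$. Let $V'$ be the neighborhood of this point given by the induction hypothesis, and let $V_v$ be its preimage under $\varphi(t,\cdot,v)$. On $[0,t]$, the control $v$ keeps $Q_v\cap V_v$ in $Q$ and carries it into $Q\cap V'$. From there, one of $(n+M)^j$ controls serves each point for a further time $T$.

Let $V=\bigcap_vV_v$. By Lemma~\ref{lem:cover}, the runs and the controls just constructed serve all of $Q\cap V$ up to time $T$. Their number is at most $n+M(n+M)^j\le(n+M)^{j+1}$.
\end{proof}

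If $Q$ has no interior, every move can be interrupted at the fixed time $t_v$, and no localization is needed.

\begin{proposition}[Global count for thin targets]\label{prop:thin}
If $Q$ has empty interior, then $\rs(T,Q,Q)\le n(1+M)^{\dim Q}$.
\end{proposition}

\begin{proof}
Define compact sets by $R_{-1}=\emptyset$ and
\[
R_{j+1}=R\cup\bigcup_v\{x\in Q_v:\varphi(t_v,x,v)\in R_j\}.
\]
Then $R_0=R$, and induction gives $\rs(T,R_j,Q)\le n(1+M)^j$ for $j\ge0$. The set $G_j=Q\setminus R_j$ is open in $Q$. By Lemma~\ref{lem:cover}, $G_{j+1}$ is contained in the union of the sets
\[
G_{j,v}=\{x\in Q_v:\varphi(t_v,x,v)\in G_j\}.
\]
Each $G_{j,v}$ is open in $Q_v$, so it is a countable union of compact sets. Let $E\subseteq G_{j,v}$ be nonempty and compact. Its trajectories under $v$ stay in $Q$ on $[0,\tau_v]$, and $G_j$ is open in $Q$. Hence, for small $\eta>0$, the compact set
\[
X=\bigcup_{|t-t_v|\le\eta}\varphi(t,E,v)
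\]
lies in $G_j$. Proposition~\ref{prop:sweep} gives $\dim E<\dim G_j$. By (F1), either $G_{j+1}$ is empty or $\dim G_{j+1}<\dim G_j$. Since $G_{-1}=Q$, it follows that $G_{\dim Q}=\emptyset$, that is, $Q=R_{\dim Q}$.
\end{proof}

\subsection{Oscillating Tube}

All our examples are contracting, and we use the following standard observation for them.

\begin{lemma}[Nonexpanding systems]\label{lem:contract}
Let $Q$ be weakly invariant. Suppose that, for some inner product, $\langle D_xf(x,u)w,w\rangle\le0$ for all $x$ near $Q$, all $u\in U$ and all $w$. Then $\Lambda(Q)=0$ and $\ho(K,Q)=0$.
\end{lemma}

\begin{proof}
Neither quantity depends on the inner product. In the given one, $\omega(T)=1$. For small $\varepsilon$, choose a finite $\varepsilon/2$-net of $Q$, and for each of its points a control serving it for all time. The distance from a nearby trajectory to such a reference trajectory does not increase. So this finite family keeps $Q$ in $N_\varepsilon(Q)$ for all time.
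\end{proof}

\begin{proposition}[Oscillating tube]\label{prop:tube}
Consider $\dot x=Ax+Bu$ with $A$ Hurwitz. Suppose that $U\supseteq\{s\delta:|s|\le1\}$, that $b=B\delta\ne0$, and that $W=\spn\{A^jb:j\ge0\}\ne\R^d$. Then some compact $Q$ satisfies $0=\ho(Q,Q)<\hs(Q,Q)<\infty$.
\end{proposition}

\begin{proof}
\emph{The target.} Let $q=-A^{-1}b\in W$. Choose an inner product such that $|q|=1$ and $\langle Ax,x\rangle\le-\kappa|x|^2$ for some $\kappa>0$. Fix $z\notin W$ with $|z|\le1/4$, and a number $P>0$ with $(3|b|+2)/P\le\kappa/4$. Let $(\sigma_k)_{k\ge0}$ be a sequence in $\{-1,1\}$ in which every finite word occurs infinitely often. Let $\gamma:[0,\infty)\to[-1,1]$ be the piecewise linear interpolation of $\gamma(kP)=\sigma_k$, so that $|\gamma'|\le2/P$. With $E=\{w\in W:|w|\le1/4\}$, put
\[
Q^\theta=e^{\theta A}z+\gamma(\theta)q+E\quad(0\le\theta<\infty),\qquad
Q^\infty=[-1,1]q+E,\qquad Q=\bigcup_{\theta\in[0,\infty]}Q^\theta .
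\]
The set $Q$ is compact. The map induced by $A$ on $\R^d/W$ is Hurwitz. Hence $\theta\mapsto e^{\theta A}z+W$, with $\infty\mapsto W$, embeds $[0,\infty]$ in $\R^d/W$. So the slices $Q^\theta$ are disjoint, and $\theta$ is a continuous function on $Q$ that depends only on $x+W$.

\emph{Finiteness.} Start in $Q^\theta$ with $\theta<\infty$, and apply a constant control $s\delta$ with $|s|\le1$ and $|s-\gamma(\theta)|\le1/P$. Write the solution as $e^{(\theta+t)A}z+\gamma(\theta+t)q+w(t)$. Then $w(0)\in E$ and
\[
\dot w=Aw+\bigl(s-\gamma(\theta+t)\bigr)b-\gamma'(\theta+t)q .
\]
For $t\le1$, the forcing term lies in $W$ and has norm at most $(3|b|+2)/P\le\kappa/4$. So $w(t)\in E$ on $[0,1]$. Points of $Q^\infty$ are treated in the same way, with $z$ replaced by $0$ and $\gamma$ by a constant. A finite $1/P$-net of values $s$ therefore gives a $(1,Q,Q)$-spanning family. Thus $\hs(Q,Q)<\infty$, and $\ho(Q,Q)=0$ by Lemma~\ref{lem:contract}.

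\emph{No continuous path in $Q$ leaves $Q^\infty$.} Otherwise there is a path $x(t)$ in $Q$ with $\theta=\infty$ at some time $t_*$ and $\theta<\infty$ on an interval $(t_*,t_*+\eta]$. By the intermediate value theorem, there are times $t_k\to t_*$ with $x(t_k)\in Q^{kP}$ for all large $k$. Then $\sigma_k\langle x(t_k),q\rangle\ge1/2$. Both signs occur infinitely often, so $x(t_k)$ does not converge. This contradicts continuity.

\emph{Positivity.} Let $\mathcal S$ be a finite $(nP,Q,Q)$-spanning family, and let $a\in\{-1,1\}^n$. There are infinitely many $k$ with $(\sigma_k,\dots,\sigma_{k+n})=(1,a_1,\dots,a_n)$. The corresponding points $x_k=e^{kPA}z+q\in Q^{kP}$ converge to $q\in Q^\infty$. Some $u\in\mathcal S$ serves infinitely many of them. Since $Q$ is closed, $u$ also serves $q$. By the previous step, $\varphi(t,q,u)\in W$ for $t\le nP$. If $u$ serves $x_k$, then
\[
\varphi(jP,x_k,u)=e^{(k+j)PA}z+\varphi(jP,q,u)
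\]
must therefore lie in the slice $Q^{(k+j)P}$. Hence $\varphi(jP,q,u)\in a_jq+E$ for $j=1,\dots,n$. The sets $\pm q+E$ are disjoint, so $u$ determines $a$. It follows that $\#\mathcal S\ge2^n$ and $\hs(Q,Q)\ge(\log2)/P$.
\end{proof}

\subsection{Generic Brackets}

Lobry \cite{Lobry} proved that a generic pair of vector fields satisfies the rank condition everywhere. We need his transversality argument for all pairs $f_u,f_{u'}$ at once.

\begin{proposition}[Generic brackets]\label{prop:brackets}
There is an open dense set of systems \eqref{eq:affine} with the following property. Whenever $u\ne u'$ in $\R^m$ and $f_u(x)\ne0$, the fields $f_u,f_{u'}$ and their brackets span $\R^d$ at $x$. If $d\ge2m-1$, one may also require that $f_u$ and $f_{u'}$ have no common zero for $u\neq u'$.
\end{proposition}

\begin{proof}
Let $k=2d+2m$, and let $\mathcal J$ be the vector space of $k$-jets of tuples $(g_0,\dots,g_m)$ at a point. A closed semialgebraic set $\Sigma\subset\mathcal J$ of codimension greater than $d$ is a finite union of submanifolds of codimension greater than $d$. By Thom's jet transversality theorem \cite[Ch.~II]{GG}, the systems whose jets avoid $\Sigma$ at every point are dense. They form an open set because $\Sigma$ is closed. For the facts on semialgebraic sets used here, see \cite[Ch.~2]{BCR}.

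Fix $u\ne u'$. The linear map from $\mathcal J$ to the pair of $k$-jets of $X=f_u$ and $Y=f_{u'}$ is onto. For fixed $X$ with $X(x)\neq0$, the linear map
\[
j^kY(x)\longmapsto\bigl(Y(x),\operatorname{ad}_XY(x),\dots,\operatorname{ad}_X^kY(x)\bigr)\in\R^{d\times(k+1)}
\]
is also onto, as one sees in coordinates where $X=\partial_1$. Matrices of this size with rank less than $d$ have codimension $k+2-d$. So the jets for which $X(x)\ne0$ and this rank is less than $d$ have codimension at least $k+2-d$. The union of these sets over the $2m$ parameters $(u,u')$ is semialgebraic, of codimension at least $k+2-d-2m=d+2$. Its closure has the same codimension. Taking this closure for $\Sigma$ proves the first assertion.

If $f_u(x)=f_{u'}(x)=0$ with $u\neq u'$, then the $d\times(m+1)$ matrix $(g_0(x),\dots,g_m(x))$ annihilates the independent vectors $(1,u)$ and $(1,u')$. So its rank is at most $m-1$. For $d\ge2m-1$, such matrices form a closed algebraic set of codimension $2(d-m+1)>d$. We add the corresponding jets to $\Sigma$.
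\end{proof}

\subsection{Persistent Pyramid}

The mechanism of the next example is the angular expansion of \cite[Example~1]{KR}. The additional work is to make it stable under perturbation and to show that no control can avoid it.

\begin{proposition}[Persistent pyramid]\label{prop:pyramid}
Let $2\le d\le2m-2$ and $U=[-1,1]^m$. There is a nonempty open set of systems \eqref{eq:affine}, each of which has a pyramid $Q$ with $\Lambda(Q)=\ho(Q,Q)=0$ and $1\le\hs(Q,Q)\le7\log2$.
\end{proposition}

\begin{proof}
\emph{The model.} Write $x=(z,y)\in\R\times\R^{d-1}$, with standard basis $e_0,\dots,e_{d-1}$. Let $p=\lceil d/2\rceil$, so that $p\le d-1$ and $p\le m-1$. Identify $\R^p$ with $E=\spn(e_1,\dots,e_p)$. Since $2p\ge d$, there is a linear map $L$ with $E+LE=\R^d$. Write $u=(s,a,b)\in\R\times\R^p\times\R^{m-1-p}$, where $b$ may be absent, and put
\[
A=\operatorname{diag}\bigl(-3,-1,-3-\tfrac1d,\dots,-3-\tfrac1d\bigr),\qquad Nx=4ze_1 .
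\]
The model system, with a small parameter $\eta>0$, is
\begin{equation}\label{eq:model}
\dot x=Ax+s(N+\eta L)x+a+\sum_j(b_j-1)e_0 .
\end{equation}

In the coordinates $z$ and $\xi=y/z$, a linear equation $\dot x=M_sx$ takes the form $\dot z=z\,\nu_s(\xi)$, $\dot\xi=Y_s(\xi)$. For $M_s=A+sN$ we obtain
\[
\nu_s=-3,\qquad Y_s(\xi)=\bigl(2\xi_1+4s,\,-\xi_2/d,\dots,-\xi_{d-1}/d\bigr).
\]
Consequently the following hold on the cube $I=[-1,1]^{d-1}$, for $|s|\le1$:
\begin{enumerate}
\item[(i)] $\nu_s<0$, and $\xi_i\,(Y_s)_i<0$ wherever $|\xi_i|=1$ and $i\ge2$;
\item[(ii)] $1<(Y_{1})_1<7$ and $-7<(Y_{-1})_1<-1$;
\item[(iii)] $\operatorname{div}Y_s>1$.
\end{enumerate}
Moreover $\langle M_sx,x\rangle_*\le-\frac12|x|_*^2$ for the norm $|x|_*^2=4z^2+|y|^2$. Properties (i)--(iii) and strict contraction persist for matrices close to $A+sN$. Fix $\eta>0$ so small that they hold for $A+s(N+\eta L)$. From now on, $f$ is any system \eqref{eq:affine} that is sufficiently $C^1$-close to \eqref{eq:model} on the closed unit ball.

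\emph{A line of controls with a common equilibrium.} Let $\mathbf 1=(1,\dots,1)$, and define on $\R^d\times\R^p\times\R^p$ the map
\[
\Phi(x,a,\alpha)=\Bigl(f\bigl(x,(0,a,\mathbf 1)\bigr),\ g_1(x)+\sum_{i=1}^p\alpha_ig_{1+i}(x)\Bigr).
\]
For the model, $\Phi$ is the linear map $(Ax+a,\,(N+\eta L)x+\alpha)$. Its first component is onto. On the kernel of the first component, $x$ ranges over $A^{-1}E=E$, and the second component has image $\eta LE+E=\R^d$. So $\Phi$ is onto for the model. By the implicit function theorem, the perturbed map has a zero $(x^*,a^*,\alpha^*)$ close to the origin. Thus $x^*$ is an equilibrium for all the controls
\[
u^s=(s,\,a^*+s\alpha^*,\,\mathbf 1)\in U,\qquad |s|\le1 .
\]
Translate $x^*$ to the origin, and redefine $M_s=D_xf(0,u^s)$. These matrices satisfy (i)--(iii). For small $r>0$ let
\[
Q=\{(z,y):|y|_\infty\le z\le r\}.
\]

\emph{Upper bounds.} On $Q\setminus\{0\}$, the field $f_{u^s}$ reads $\dot z=z(\nu_s(\xi)+O(z))$, $\dot\xi=Y_s(\xi)+O(z)$. For small $r$, the inequalities (i) and (ii) therefore hold for the nonlinear fields. A trajectory cannot reach the equilibrium $0$ in finite time. Hence, up to time $1/7$, the control $u^{1}$ serves the points with $\xi_1\le0$, the control $u^{-1}$ serves those with $\xi_1\ge0$, and both serve the vertex. This gives $\hs(Q,Q)\le7\log2$. Lemma~\ref{lem:contract} gives $\Lambda(Q)=\ho(Q,Q)=0$.

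\emph{The vertex cannot move.} For $u=(s,a,b)\in U$, subtracting $f(0,u^s)=0$ yields
\begin{equation}\label{eq:vertex}
f(0,u)=\sum_{i=1}^p(a_i-a_i^*-s\alpha_i^*)\,g_{1+i}(0)+\sum_j(b_j-1)\,g_{1+p+j}(0).
\end{equation}
Here $g_{1+i}(0)$ is close to $e_i$, and $g_{1+p+j}(0)$ is close to $e_0$. Choose a linear functional $\zeta$ close to $z$ that vanishes on $g_2(0),\dots,g_{1+p}(0)$. Then $\zeta(g_{1+p+j}(0))>0$, and $|x|\le c_1\zeta(x)$ on $Q$ for some constant $c_1$. By \eqref{eq:vertex}, $\zeta(f(0,u))\le0$ for all $u\in U$. Along any trajectory in $Q$ we therefore have
\[
\frac{d}{dt}\zeta(x)\le c_2|x|\le c_1c_2\,\zeta(x).
\]
By Gronwall's inequality, a control $u$ that serves the vertex keeps it fixed. Then $f(0,u(t))=0$ almost everywhere. Applying $\zeta$ to \eqref{eq:vertex} gives $b(t)=\mathbf 1$, and linear independence then gives $a(t)=a^*+s(t)\alpha^*$. So $u(t)=u^{s(t)}$ almost everywhere.

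\emph{Lower bound.} Let $\mathcal S$ be a finite $(T,Q,Q)$-spanning family, and let $\xi\in I$. Some $u\in\mathcal S$ serves the points $z_k(1,\xi)$ for a sequence $z_k\downarrow0$. It then serves the vertex, so $u(t)=u^{s(t)}$ on $[0,T]$. The curves $z_k^{-1}\varphi(t,z_k(1,\xi),u)$ converge to the solution of $\dot w=M_{s(t)}w$, $w(0)=(1,\xi)$. This solution never vanishes and stays in the cone $\{|y|_\infty\le z\}$. Hence the solution of $\dot\xi=Y_{s(t)}(\xi)$ stays in $I$ on $[0,T]$.

For a given function $s(\cdot)$, property (iii) and Liouville's formula show that the initial values $\xi$ with this property have volume at most $e^{-T}\vol I$. These sets cover $I$, and there are at most $\#\mathcal S$ of them. Therefore $\#\mathcal S\ge e^T$, and $\hs(Q,Q)\ge1$.
\end{proof}

\subsection{Proofs of the Theorems}

\begin{proof}[Proof of Theorem~\ref{thm:local}]
For (a), cover $Q$ by the neighborhoods of Proposition~\ref{prop:local}, and let $\rho$ be smaller than a Lebesgue number of this cover. Part (b) is Proposition~\ref{prop:thin}. In both cases \eqref{eq:moves} gives the stated bound, with $C$ depending only on $n$, $\tau$ and $d$.
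\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:expansion}]
Fix $T\ge1$. The second derivatives of $\varphi(T,\cdot,u)$ are bounded on bounded sets, uniformly in $u$. We may therefore decrease the number $\rho$ of Theorem~\ref{thm:local} so that
\[
|\varphi(T,x,u)-\varphi(T,y,u)-D_x\varphi(T,y,u)(x-y)|\le\rho
\]
for all controls $u$ and all $x,y\in Q$ with $|x-y|\le\rho$.

Suppose that $u$ serves a set $E$ of diameter at most $\rho$ up to time $T$. Pick $y\in E$, and let $s_i$ be the singular values of $D_x\varphi(T,y,u)$. Then $\varphi(T,E,u)$ lies in a box with sides $2\rho(s_i+1)\le4\rho\max(1,s_i)$. So it is a union of at most $(4\sqrt d+1)^d\omega(T)$ subsets of $Q$ of diameter at most $\rho$.

Let $a_k$ be the supremum of $\rs(kT,E,Q)$ over all $E\subseteq Q$ with $\diam E\le\rho$. Theorem~\ref{thm:local}(a) and the preceding paragraph give
\[
a_{k+1}\le CT^d\,(4\sqrt d+1)^d\,\omega(T)\,a_k .
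\]
Finitely many such sets $E$ cover $Q$, and spanning numbers are nondecreasing in time. Hence
\[
\hs(K,Q)\le\hs(Q,Q)\le\frac1T\log\bigl(C(4\sqrt d+1)^dT^d\omega(T)\bigr).
\]
Letting $T\to\infty$ gives $\hs(K,Q)\le\Lambda(Q)$. If $Q$ has empty interior, Theorem~\ref{thm:local}(b) gives $\hs(K,Q)=0$.

Under the last hypothesis of the theorem, all singular values of $D_x\varphi$ along trajectories in $Q$ are at least one. So $\omega(T)=e^{cT}$ and $\Lambda(Q)=c$. For small $\varepsilon$, the set of points that one control keeps in $N_\varepsilon(Q)$ up to time $T$ has volume at most $e^{-cT}\vol N_\varepsilon(Q)$. Since $\vol K>0$, it follows that $\ho(K,Q)\ge c$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:linear}]
(a) The Lie algebra generated by $f_u$ and $f_{u'}$ contains the constant fields $A^jB(u-u')$. So \eqref{eq:cyclic} implies pairwise accessibility everywhere. Fix $T\ge1$, and take $C$ and $\rho$ from Theorem~\ref{thm:local}. For $k\ge1$ define the norm
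\[
\|w\|_k=\max_{0\le t\le kT}|e^{tA}w|.
\]
Let $E\subseteq Q$ have $\|\cdot\|_k$-diameter at most $\rho$. Under any control, the image of any subset of $E$ has Euclidean diameter at most $\rho$ at the times $0,T,\dots,kT$. Applying Theorem~\ref{thm:local}(a) $k$ times gives $\rs(kT,E,Q)\le(CT^d)^k$.

If one control keeps both $x$ and $x'$ in $N_1(Q)$ up to time $kT$, then $\|x-x'\|_k\le\Delta$, where $\Delta=\diam Q+2$. In any $d$-dimensional normed space, a ball of radius $\Delta$ is covered by at most $(1+4\Delta/\rho)^d$ balls of radius $\rho/2$. Therefore
\[
\rs(kT,K,Q)\le(1+4\Delta/\rho)^d\,(CT^d)^k\,\ro(kT,1,K,Q).
\]
Letting $k\to\infty$ gives $\hs(K,Q)\le\ho(K,Q)+T^{-1}\log(CT^d)$. Letting $T\to\infty$ gives equality.

If $Q$ has empty interior, the common value is $0$ by Theorem~\ref{thm:expansion}. Otherwise we use \cite[Theorem~5.1]{CK}, which states that $\ho(K,Q)=\sum\max(0,\operatorname{Re}\lambda)$ whenever $Q$ is weakly invariant and $K$ has positive Lebesgue measure.

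(b) Let $u\ne u'$ violate \eqref{eq:cyclic}, and put $\bar u=(u+u')/2$. Move the origin of the control space to $\bar u$, and that of the state space to $-A^{-1}B\bar u$. Since $U$ is convex, Proposition~\ref{prop:tube} applies with $\delta=(u-u')/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:generic}]
If $x$ is not a double equilibrium and $u\neq u'$ lie in $U$, then one of $f_u(x)$ and $f_{u'}(x)$ is nonzero. So part (a) follows from Proposition~\ref{prop:brackets} and Theorem~\ref{thm:expansion}. Part (b) is Proposition~\ref{prop:pyramid}.
\end{proof}

\section{Discussion}

\subsection{Role of the Whole Target}

Finiteness of $\hs(Q,Q)$ means that a control can be interrupted at any instant and that one fixed finite family can take over. This freedom drives Proposition~\ref{prop:local}. Finiteness of $\hs(K,Q)$ for a smaller set $K$ does not provide it. Appendix~\ref{app:wedge} shows that Theorems~\ref{thm:expansion} and~\ref{thm:linear}(a) fail under that weaker assumption, even for a controllable single-input system and a triangle.

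\subsection{Comparison with Piecewise Maps}

Fixing a spanning family and a sampling period turns the control problem into a piecewise smooth map. For such maps, exponentially many pieces can meet at one point \cite{KR}. Here the pieces are, in addition, arbitrary compact sets. We do not estimate how many of them meet. We change the switching times so that the trajectories avoid the places where they meet. This is why no regularity of $Q$ is needed, and also why the argument is specific to continuous time.

\subsection{Data-rate Consequences}

Under the hypotheses of Theorem~\ref{thm:local}, a controller that knows the state to within $\rho(T)/2$ needs only $d\log_2T+O(1)$ further bits to keep it exactly in $Q$ for a time $T$. If $Q$ has empty interior, then $(\dim Q)\log_2T+O(1)$ bits suffice with no prior knowledge. The proof gives no estimate for $\rho(T)$, but its size does not affect the asymptotic rate.

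\section{Conclusion}

For a pairwise accessible system, the geometry of a compact target can make the strict entropy of that target infinite. It cannot produce a finite value above the expansion rate. This gives Kawan's implication \eqref{eq:kawan} for controllable single-input linear systems. For nonlinear pairwise accessible systems, it gives the implication for all targets without expansion and all targets without interior. In dimension $d\ge2$, with a cube as control range, Yao's information without expansion is generically absent from whole targets when $d\ge2m-1$, and it occurs robustly when $d\le2m-2$.

For general nonlinear systems with expansion we have proved an upper bound, and not the equality \eqref{eq:kawan}. Equality would also require excluding cheap trajectories that pass just outside the target. Finding natural conditions on $Q$ that do so remains open.

\appendix

\section{A Smaller Initial Set}\label{app:wedge}

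In this example the target forces a faster decay than the system has by itself. The resulting cost is that of exponential stabilization, studied by Colonius \cite{Colonius}.

\begin{proposition}[Forced decay]
Consider $\dot x_1=x_2$, $\dot x_2=-x_1-2x_2+u$ with $|u|\le1$, and let
\[
Q=\{x:\ 0\le x_1\le1/4,\ \ -3x_1\le x_2\le-2x_1\}.
\]
If $K$ is a sufficiently small closed disc about a point $q\in\inter Q$, then $\Lambda(Q)=\ho(K,Q)=0$ and $2\le\hs(K,Q)<\infty$.
\end{proposition}

\begin{proof}
A point of $Q$ with $x_2=-sx_1$, $s\in[2,3]$, follows the trajectory $e^{-st}x$ under the control $u(t)=(s-1)^2x_1(t)\in[0,1]$. So $Q$ is weakly invariant. The system matrix is Hurwitz, and Lemma~\ref{lem:contract} gives $\Lambda(Q)=\ho(K,Q)=0$.

Every trajectory in $Q$ satisfies $\dot x_1\le-2x_1$, so at time $T$ it lies in $e^{-2T}Q$, a set of area $e^{-4T}\vol Q$. The flow multiplies areas by $e^{-2T}$. Hence one control serves a set of area at most $e^{-2T}\vol Q$, and $\hs(K,Q)\ge2$.

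Let $s=-q_2/q_1$. The trajectory $e^{-st}q$ stays in $\inter Q$, and its control satisfies $|u|<1$. If $K$ is small, controllability lets us steer each point of $K$ to $e^{-s}q$ in time $1$, inside $\inter Q$, by a small correction of this control. By continuity and compactness, finitely many controls, say $n$, steer all of $K$ into $e^{-s}K$ in time $1$ inside $Q$. Multiplying states and controls by $e^{-js}$ preserves both constraints. Thus $\rs(k,K,Q)\le n^k$ for all $k\ge1$, and $\hs(K,Q)<\infty$.
\end{proof}

\end{document}
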